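# Lossless LMI Tests for Robust Performance of Uncertain LTI Systems: An Exact Relaxation Level Independent of the Plant Order

Claude

*Autonomous unpublished manuscript*

**Abstract**—Robust stability and performance of linear time-invariant (LTI) systems with real parametric uncertainties can be certified by linear matrix inequalities (LMIs) built from polynomial multipliers. These hierarchies are known to be exact in the limit, and exactness at a finite level is usually checked afterwards by a rank test on the dual solution. We consider the imaginary-eigenvalue formulation of Ebihara, Onishi and Hagiwara, for linear fractional uncertainty on an explicitly bounded semialgebraic set. We prove that a finite level is exact a priori, provided that products of the parameter constraints are admitted as weights. This level depends only on the number of parameters, the size of the uncertainty channel, and the number and degrees of the constraints. It does not depend on the order of the plant, its coefficients, or its robustness margin. Every fixed uncertainty structure therefore has a necessary and sufficient LMI test whose size is linear in the plant order. If there are at most $k$ worst case parameters, every dual solution satisfies a rank condition at a level that depends in addition only on $k$. On a box, the products can be omitted for two parameters but not for three. The level given by the proof is far too large for direct numerical use.

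**Index Terms**—Block-moment matrix, dual linear matrix inequalities (LMIs), losslessness, parameter-dependent multiplier, Positivstellensatz, robust performance analysis.

## I. INTRODUCTION

For a linear time-invariant (LTI) system without uncertainty, stability and $H_\infty$ performance are equivalent to linear matrix inequalities (LMIs) whose size is linear in the order of the system. Much of robust control theory is an attempt to keep such an equivalence when uncertainty is present. The scalings of $\mu$ theory achieve this only for a short list of block structures [16], [18], or for special plants such as positive systems [7].

Polynomially parameter-dependent Lyapunov matrices and multipliers, combined with sum-of-squares (SOS) relaxations, remove the conservatism asymptotically [3], [15], [21]. These results give no level at which one may stop. The general degree estimates behind them deteriorate as the positivity margin tends to zero [23], and finite convergence theorems for polynomial optimization [17] give a level that depends on the instance. For robust stability, degree bounds for the Lyapunov matrix that grow with the plant order were obtained in [11], [22]. Exact LMI tests are also available for one parameter [6], and multiaffine Lyapunov matrices for a rank-one uncertainty structure [8].

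Scherer [20], and then Ebihara, Onishi and Hagiwara [9], proposed to verify exactness after the computation. In [9], performance is expressed as the absence of imaginary eigenvalues of a parameter-dependent matrix. It is shown there that a dual solution satisfying a rank condition yields a worst case parameter. This leaves two questions. Is there a level at which dual feasibility alone proves that the performance is violated? And must the rank condition ever hold?

This paper answers the first question for any number of parameters, and the second when the worst case parameters are finite in number. The contributions are as follows.

*1) An Exact Level Independent of the Plant:* Fix the number of parameters, the size of the uncertainty channel, and the number and degrees of the inequalities that describe the bounded parameter set. If products of these inequalities are admitted as weights, then one level of the hierarchy is necessary and sufficient for all plants of all orders (Theorem 1). The LMI has size $O(n)$ and $O(n^2)$ variables for a plant of order $n$, as in the bounded real lemma. It involves no frequency sweep, and no genericity is assumed.

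*2) A Guarantee for the Rank Condition:* If there are at most $k$ worst case parameters, then every dual solution satisfies a rank condition and yields worst case parameters. The required level depends only on $k$ and the uncertainty structure (Theorem 3).

*3) Limits of the Result:* On a box with at most two parameters, no products are needed, so the results apply to the hierarchy of [9] as it stands. With three parameters, that hierarchy misses the stability margin of one $2\times2$ interval matrix at every level. We also show that the level must depend on the channel size and on the number of constraints, and that the bounded real lemma with polynomial Lyapunov matrices has no exact level (Section V).

We obtain no practical estimate of the exact level. The result is that it exists and is the same for all plants.

We use the following notation. We write $j=\sqrt{-1}$ and $\mathrm{He}\{X\}=X+X^T$. The set of real symmetric matrices of size $n$ is $\mathbf S_n$, and $\lambda(X)$ is the spectrum of $X$. For a multi-index $\alpha$, we put $\theta^\alpha=\prod_i\theta_i^{\alpha_i}$ and $|\alpha|=\sum_i\alpha_i$. Degrees in $\theta$ are total degrees. On polynomials and polynomial matrices, the bar and the star act on the coefficients. An SOS matrix is a matrix $X^TX$ with $X$ a real polynomial matrix. For a function that is rational in $\omega$, the symbol $[\,\cdot\,]_+$ denotes its polynomial part in $\omega$.

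## II. PROBLEM FORMULATION AND MAIN RESULTS

### A. Problem Formulation

The parameter set is

$$\Theta=\{\theta\in\mathbf R^L:\ g_i(\theta)\ge0\ \ (i=1,\dots,\nu)\},\qquad \deg g_i\le r. \tag{1}$$

We assume throughout that $\Theta$ is *explicitly bounded*: some of the $g_i$, each of degree at most two, add up to $\rho-\|\theta\|^2$ for some $\rho>0$. The main example is the box $[-\delta,\delta]^L$, with $\nu=L$ and $g_i=\delta^2-\theta_i^2$. For $\beta\in\{0,1\}^\nu$ we write $g^\beta=\prod_ig_i^{\beta_i}$.

Let $\Delta(\theta)=\sum_{i=1}^L\theta_iE_i$ with arbitrary $E_i\in\mathbf R^{l\times l}$, where $L,l\ge1$. Consider the real $n\times n$ linear fractional transformation (LFT)

$$M(\theta)=M_{11}+M_{12}(I-\Delta(\theta)M_{22})^{-1}\Delta(\theta)M_{21}, \tag{2}$$

and put $d(\theta)=\det(I-\Delta(\theta)M_{22})$. The set $\Theta_{\rm w}$ of *worst case parameters* consists of those $\theta\in\Theta$ for which either $d(\theta)=0$ or $\lambda(M(\theta))\cap j\mathbf R\neq\emptyset$.

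*Problem:* Decide whether $\Theta_{\rm w}$ is empty.

We call $(L,l,\nu,r)$ the *uncertainty structure*. It does not include $n$. Define

$$A=[M_{11}\ \ M_{12}],\qquad J=[I_n\ \ 0_{n,l}],\qquad W(\theta)=[\Delta(\theta)M_{21}\ \ \ \Delta(\theta)M_{22}-I_l]. \tag{3}$$

*Primal LMI Problem of Level $N\ge1$:* Find $\varepsilon>0$, a symmetric polynomial matrix $P(\theta)$ of degree at most $2N-1$, and SOS matrices $S_\beta(\theta)$ with $\deg(g^\beta S_\beta)\le2N$, such that

$$W^TW-\mathrm{He}\{J^TPA\}-\varepsilon I=\sum_{\beta\in\{0,1\}^\nu}g^\beta S_\beta. \tag{4}$$

The dual variables are block moments $\mathcal Y_\alpha\in\mathbf S_{n+l}$, $|\alpha|\le2N$. For a scalar polynomial $a=\sum a_\alpha\theta^\alpha$ and a polynomial matrix $X=\sum X_\alpha\theta^\alpha$ of size $n+l$, let

$$\mathcal Y(a)=\sum_\alpha a_\alpha\mathcal Y_\alpha,\qquad \mathcal L(X)=\sum_\alpha\mathrm{trace}(X_\alpha\mathcal Y_\alpha). \tag{5}$$

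*Dual LMI Problem of Level $N$:* Find $(\mathcal Y_\alpha)$ with $\mathcal Y_0\ne0$ such that

$$\begin{aligned}
&\big[\mathcal Y(g^\beta\theta^{\alpha+\alpha'})\big]_{|\alpha|,|\alpha'|\le N-(\deg g^\beta)/2}\succeq0\qquad(\beta\in\{0,1\}^\nu),\\
&\mathrm{He}\{A\mathcal Y_\alpha J^T\}=0\quad(|\alpha|\le2N-1),\qquad \mathcal L(W^TW)=0.
\end{aligned} \tag{6}$$

The *product-free* versions of (4) and (6) keep only the indices with $|\beta|\le1$. On the box they combine the dilation of [9, (17)] with the relaxation of [9, (38)]. For $N=1$, the dual is [9, (32)] up to the sign of the last $l$ coordinates.

The following lemma is standard. Its proof is in the Appendix.

*Lemma 1:* For each $N$, exactly one of (4) and (6) is feasible. If $\Theta_{\rm w}\ne\emptyset$, it is (6). The same holds for the product-free versions.

### B. Main Results

*Theorem 1:* There is an integer $N_0=N_0(L,l,\nu,r)$ such that the following statements are equivalent for every $N\ge N_0$, every $n$, and all data (1), (2) of that structure:

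i) $\Theta_{\rm w}=\emptyset$.

ii) The primal LMI (4) is feasible.

iii) The dual LMI (6) is infeasible.

If $\nu\le2$, the same holds for the product-free versions.

At level $N_0$, the LMI has at most $2^\nu$ semidefinite blocks, each of size at most $(n+l)\binom{L+N_0}{L}$. On the box, $N_0$ does not depend on $\delta$. Bisection over $\delta$ at this single level therefore converges to the true robustness margin.

Theorem 1 is a special case of the next result, which describes the dual solutions whether or not $\Theta_{\rm w}$ is empty.

*Theorem 2:* For each $k\ge0$ there is an integer $N_1=N_1(L,l,\nu,r,k)\ge k$ with the following property. If $N\ge N_1$, and if $q\in\mathbf R[\theta]$ has degree at most $k$ and vanishes on $\Theta_{\rm w}$, then every solution of (6) satisfies $\mathcal Y(q^2)=0$. If $\nu\le2$, the same holds for the product-free version.

To state the consequence for rank conditions, let $\mathcal H_k=[\mathcal Y_{\alpha+\alpha'}]_{|\alpha|,|\alpha'|\le k}$.

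*Theorem 3:* Suppose that $\Theta_{\rm w}$ is nonempty and consists of at most $k$ points $\theta^{(i)}$. Let $N\ge N_1(L,l,\nu,r,2k)$. Then every solution of (6) has the following properties.

i) There are matrices $X_i\succeq0$, not all zero, such that

$$\mathcal Y_\alpha=\sum_i(\theta^{(i)})^\alpha X_i\qquad(|\alpha|\le2k). \tag{7}$$

For a solution in the relative interior of the feasible set, all $X_i$ are nonzero.

ii) $\mathrm{rank}(\mathcal H_{k-1})=\mathrm{rank}(\mathcal H_k)$.

iii) If $k=1$ and $d(\theta^{(1)})\ne0$, then $\mathrm{rank}(J\mathcal Y_0J^T)=\mathrm{rank}(\mathcal H_1)$.

If $\nu\le2$, the same holds for the product-free version.

The equality in iii) is the rank condition [9, (33)]. Theorem 3 is intended for the value of $\delta$ at which robustness is first lost, which is where [9] applies its test after bisection.

### C. Application to Standard Analysis Problems

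*1) Affine Parameter-Dependence:* Let $M(\theta)=M_0+\sum_{i=1}^L\theta_iM_i$ with $\sum_{i=1}^L\mathrm{rank}(M_i)\le l$. Then $M$ has the form (2) with $M_{22}=0$. The matrix $T=[I\ \ M_{21}^T\Delta^T]^T$ satisfies $WT=0$, $JT=I$ and $AT=M$, and $T^TT-I$ is SOS. Congruence by $T$ turns a solution of (4) at level $N-1$ into a solution of

$$-\mathrm{He}\{PM\}-\varepsilon I=\sum_\beta g^\beta S_\beta,\qquad\deg P\le 2N-1,\quad\deg(g^\beta S_\beta)\le2N. \tag{8}$$

Conversely, (8) excludes imaginary eigenvalues on $\Theta$. Hence (8) is lossless for $N\ge N_0+1$.

*2) Robust $H_\infty$ Performance:* Let $G_\theta$ be the transfer function from $v$ to $e$ of

$$\begin{aligned}
\dot x&=A_0x+B_1w+B_2v, & z&=C_1x+D_{11}w+D_{12}v,\\
e&=C_2x+D_{21}w+D_{22}v, & w&=\Delta(\theta)z.
\end{aligned} \tag{9}$$

Assume that $\Theta$ is connected and contains $0$, that $A_0$ is Hurwitz, and that $\|G_0\|_\infty<\gamma$. Append the adjoint equations

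$$\begin{aligned}
-\dot x'&=A_0^Tx'+C_1^Tw'+C_2^Te, & z'&=B_1^Tx'+D_{11}^Tw'+D_{21}^Te,\\
\gamma^2v&=B_2^Tx'+D_{12}^Tw'+D_{22}^Te, & w'&=\Delta(\theta)^Tz'.
\end{aligned}$$

Since $\|D_{22}\|<\gamma$, we can eliminate $v$ and $e$. This represents the Hamiltonian matrix as an LFT in $\mathrm{diag}(\Delta,\Delta^T)$. Its channel size is $2l$, whatever the dimensions of $v$ and $e$.

*Corollary 1:* Under these assumptions, let $N\ge\max\{N_0(L,l,\nu,r),N_0(L,2l,\nu,r)\}$. Then (9) is well-posed and stable with $\|G_\theta\|_\infty<\gamma$ for all $\theta\in\Theta$ if and only if (4) is feasible both for the state matrix of (9) and for the Hamiltonian matrix.

*Proof:* By Theorem 1 and connectedness, the first LMI is equivalent to robust well-posedness and stability. When these hold, the Hamiltonian LFT is ill-posed at $\theta$ exactly when $\gamma$ is a singular value of $G_\theta(\infty)$. Otherwise, it has the eigenvalue $j\omega$ exactly when $\gamma$ is a singular value of $G_\theta(j\omega)$ [5]. The claim follows from Theorem 1 and the continuity of the largest singular value on the compact connected set $\Theta\times(\mathbf R\cup\{\infty\})$. ∎

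*3) Mixed Structured Singular Value:* For complex or full blocks, take the real and imaginary parts of the entries of $\Delta$ as parameters, and replace each complex matrix by its real representation. Describe $\|\Delta\|\le\delta$ by the principal minors of $\delta^2I-\Delta^*\Delta$ and one redundant ball constraint. Let $G(s)=M_{22}+M_{21}(sI-M_{11})^{-1}M_{12}$ with $M_{11}$ Hurwitz. For every fixed block structure, Theorem 1 then gives an LMI of size $O(n)$ that is feasible exactly when $\mu(G(j\omega))<1/\delta$ for all $\omega\in\mathbf R\cup\{\infty\}$.

### D. Connections to Real Algebraic Geometry

One can apply the Positivstellensatz directly to the equation $\det(j\omega I-M(\theta))=0$, in the manner of [19]. The bounds of [14] then give a certificate whose degree is independent of the margin. That certificate is a polynomial in $(\omega,\theta)$, and the bound grows rapidly with $n$. Our work consists in removing the dependence on $n$ and relating the certificate to (4), which contains no frequency variable.

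*Remark 1:* The proofs use the following earlier ideas.

1) Kernels of moment matrices behave like real radical ideals. This observation, and its use in proving rank conditions, come from [13].

2) The polynomials $[\omega^{-\kappa}f]_+$ used below are the classical generators of the ring attached to a binary form [1]. We change coordinates in their span by means of a minimal polynomial basis [10].

3) The counting of quadrature nodes in Lemma 2 follows an argument of [2].

4) The different behavior of two and of three constraints is known from the representation theory of positive polynomials [12].

## III. ELIMINATION OF THE FREQUENCY VARIABLE

### A. A Statement on Scalar Polynomials

Let $f\in\mathbf R[\omega,\theta]$ be nonzero, of degree at most $\tau\ge1$ in $\theta$ and of arbitrary degree in $\omega$. Let $\mathcal Z(f)$ be the set of those $\theta\in\Theta$ at which either $f(\cdot,\theta)$ has a real root or the leading coefficient of $f$ in $\omega$ vanishes.

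Let $\mathcal U\subset\mathbf R[\omega,\theta]$ be the real span of the polynomials in $\theta$ of degree at most $\tau$ and of all $[Rf]_+$ with $R\in\mathbf R(\omega)$. Let $\mathcal U^e$ be the span of the products of $e$ elements of $\mathcal U$. These spaces increase with $e$, since $1\in\mathcal U$. We say that the elements of $\mathcal U^e$ have *grade* at most $e$.

The purpose of this grading will appear in Section IV. Substituting $-jM(\theta)$ for $\omega$ turns an element of small grade into a polynomial matrix of small degree in $\theta$, however large its degree in $\omega$ was.

*Theorem 4:* For each $k\ge 0$ there is an integer $D=D(L,\tau,\nu,r,k)\ge k$ with the following property. Let $\Lambda:\mathcal U^{2D+r\nu}\to\mathbf R$ be linear and satisfy

$$\Lambda(f^2)=0,\qquad\Lambda(g^\beta a^2)\ge0\quad(a\in\mathcal U^D,\ \beta\in\{0,1\}^\nu). \tag{10}$$

Then $\Lambda(q^2)=0$ for every $q\in\mathbf R[\theta]$ of degree at most $k$ that vanishes on $\mathcal Z(f)$. If $\nu\le2$, it suffices to assume (10) for $|\beta|\le1$.

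The proof needs certificates whose degree in $\theta$ is bounded and whose degree in $\omega$ grows only linearly. The next two lemmas supply them. Their proofs are in the Appendix.

*Lemma 2:* Let $\psi_1,\dots,\psi_m\in\mathbf R[\omega]$ have degree at most $h$, and suppose that they are not all positive at any real point. Then

$$\sigma_0+\sigma_1\psi_1+\dots+\sigma_m\psi_m=0$$

for some nonnegative polynomials $\sigma_i$ of degree at most $2(m+1)h$, not all zero.

*Lemma 3:* For given $L$, $\nu$ and $r'$, there is an integer $C\ge1$ with the following property. Let $g_1,\dots,g_\nu,q\in\mathbf R[\theta]$ and $F\in\mathbf R[\omega,\theta]$ have degree at most $r'$ in $\theta$, and let $F$ have degree at most $h\ge0$ in $\omega$. Suppose that $q(\theta)=0$ whenever $\theta\in\Theta$, $\omega\in\mathbf R$ and $F(\omega,\theta)=0$. Then

$$(cq^e)^2+\sum_\beta\sigma_\beta g^\beta=HF, \tag{11}$$

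where $0\ne c\in\mathbf R[\omega]$, $1\le e\le C$, $H\in\mathbf R[\omega,\theta]$, and the $\sigma_\beta$ are sums of squares in $\mathbf R[\omega,\theta]$. The polynomials $c$ and $H$, and those whose squares make up the $\sigma_\beta$, have degree at most $Ch$ in $\omega$ and at most $C$ in $\theta$.

### B. Null Elements

In the rest of this section, a number is *bounded* if it is bounded by a function of $(L,\tau,\nu,r,k)$. Every element to which we apply (10) will have bounded grade, and $D$ is chosen to exceed all these grades. The number of terms in a sum need not be bounded, since each $\mathcal U^e$ is a vector space.

Call $a\in\mathcal U^D$ *null* if $\Lambda(a^2)=0$.

*Lemma 4:* The following rules hold for elements of bounded grade.

i) Linear combinations of null elements are null. If $a$ is null, then $\Lambda(ab)=0$ and $ab$ is null.

ii) If $a^e$ is null for a bounded $e\ge1$, then $a$ is null.

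iii) Let the $\sigma_\beta$ be sums of squares of elements of bounded grade. If $a^2+\sum_\beta\sigma_\beta g^\beta$ is null, then $a$ is null.

iv) Let $F_1,q\in\mathbf R[\theta]$ have bounded degree, and let $q$ vanish at the zeros of $F_1$ in $\Theta$. If $vF_1$ is null, then $vq$ is null.

*Proof:* Rule i) follows from the Cauchy–Schwarz inequality and $(ab)^2=a\cdot ab^2$. For ii), note that if $b^2$ is null, then $\Lambda(b^2\cdot1)=0$, so $b$ is null. By i) we may increase $e$ to a power of two, and then apply this observation repeatedly.

For iii), apply $\Lambda$ to the null element. The result is zero and is a sum of nonnegative terms, one of which is $\Lambda(a^2)$.

A separate argument is needed when $\nu=2$ and (10) is assumed only for $|\beta|\le1$. Write the null element as $a_1+g_2a_2$, where

$$a_1=a^2+\sigma_{00}+\sigma_{10}g_1,\qquad a_2=\sigma_{01}+\sigma_{11}g_1.$$

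By i), $\Lambda(a_1a_2)+\Lambda(g_2a_2^2)=0$. The product $a_1a_2$ has the form $\sigma+\sigma'g_1$ with $\sigma,\sigma'$ sums of squares. Both terms are therefore nonnegative, and so both vanish. The Cauchy–Schwarz inequality for $\Lambda(g_2\,\cdot)$ gives $\Lambda(g_2a_2)=0$. Hence $\Lambda(a_1)=0$, and so $\Lambda(a^2)=0$.

For iv), apply Lemma 3 to $F_1$ with $h=0$, so that $c$ is a nonzero constant. Multiply (11) by $v^2$. The right-hand side $(vF_1)(vH)$ is null, so $vq^e$ is null by iii). Then $(vq)^e$ is null, and ii) applies. ∎

This proof uses only the inequalities in (10). It therefore applies also to a functional on polynomials in $\theta$ alone, with degree in place of grade.

### C. Proof of Theorem 4

*Step 1: Removal of the common factor.* Let $\xi(\theta)$ be the column of all monomials of degree at most $\tau$. Its length $m$ is bounded. Write

$$f=\chi(\omega)u_0,\qquad u_0=\hat p(\omega)\xi(\theta),$$

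where $\chi$ is monic and the entries of the polynomial row $\hat p$ are coprime.

If $\chi$ has a real root, then $\mathcal Z(f)=\Theta$. In this case $q$ is null by Lemma 4 iv) with $v=1$ and $F_1=0$.

Otherwise $\chi=\eta+s_1^2+s_2^2$ with a constant $\eta>0$ and $s_1,s_2\in\mathbf R[\omega]$. For every $\psi\in\mathbf R[\omega]$ we have $\psi u_0=[(\psi/\chi)f]_+\in\mathcal U$, and

$$\eta(\psi u_0)^2+(s_1\psi u_0)^2+(s_2\psi u_0)^2=f\cdot(\psi^2u_0).$$

Since $f\in\mathcal U$ is null, applying $\Lambda$ shows that $\psi u_0$ is null for every $\psi\in\mathbf R[\omega]$.

*Step 2: Coordinates from a minimal basis.* Let $b_1,\dots,b_{m-1}$ be a minimal polynomial basis of the right kernel of $\hat p$, with degrees $\mu_1\ge\dots\ge\mu_{m-1}\ge0$. By [10], these columns generate the kernel over $\mathbf R[\omega]$ and are linearly independent at each $\omega\in\mathbf C$. Their leading coefficient vectors are also linearly independent.

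Choose a polynomial column $b_0$ with $\hat pb_0=1$. Then $\hat p(\xi-u_0b_0)=0$, so there are $u_i\in\mathbf R[\omega,\theta]$ with

$$\xi=u_0b_0+u_1b_1+\dots+u_{m-1}b_{m-1}. \tag{12}$$

We claim that $\omega^\kappa u_i\in\mathcal U$ for $i\ge1$ and $0\le\kappa\le\mu_i$. The matrix $[\omega^{-\mu_1}b_1\ \cdots\ \omega^{-\mu_{m-1}}b_{m-1}]$ is proper and has full column rank at infinity. It therefore has a proper rational left inverse. Let $y$ be $\omega^{\kappa-\mu_i}$ times the $i$-th row of this inverse. Then $y$ is proper, and (12) gives $y\xi=(yb_0/\chi)f+\omega^\kappa u_i$. Taking polynomial parts, we obtain

$$\omega^\kappa u_i=y(\infty)\xi-[(yb_0/\chi)f]_+\in\mathcal U.$$

By distributing powers of $\omega$ over $e\ge 1$ factors $u_i$, we get the estimate that controls all grades below. For $a\in\mathbf R[\omega,\theta]$,

$$\deg_\omega a\le e\mu_i\quad\Longrightarrow\quad u_i^e\,a\ \text{ has grade at most }\ e+\deg_\theta a. \tag{13}$$

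We will prove, by induction on $i=1,\dots,m-1$, that

$$q\,\omega^\kappa u_i\ \text{ is null for }\ 0\le\kappa\le\mu_i. \tag{14}$$

This suffices. Indeed, Step 1, (12) and (14) show that all entries of $q\xi$ are null, and one entry of $\xi$ is $1$.

Fix $i$, assume (14) for the smaller indices, and write $u=u_i$ and $\mu=\mu_i$.

*Step 3: An equation of degree proportional to $\mu$.* The degree of $f$ in $\omega$ may be much larger than $\mu$. We first replace $f$ by a polynomial to which (13) applies.

Let $\bar\mu=\mu_i+\dots+\mu_{m-1}$. The ordering of the degrees gives $\bar\mu\le m\mu$. Let $\Phi$ run over the maximal minors of $[\xi\ \ b_i\ \cdots\ b_{m-1}]$, and put

$$F(\omega,\theta)=\sum_\Phi\ \sum_{\kappa=0}^{m\mu-\bar\mu}(\omega^\kappa\Phi)^2. \tag{15}$$

This polynomial has degree at most $2m\mu$ in $\omega$ and at most $2\tau$ in $\theta$.

From now on, the *value at* $\omega=\infty$ of a polynomial with a stated degree bound $h$ means its coefficient of $\omega^h$. Suppose that $F(\omega_1,\theta)=0$ for some $\omega_1\in\mathbf R\cup\{\infty\}$ and real $\theta$. Then all the minors vanish there. Thus $\xi(\theta)$ lies in the span of the independent vectors $b_i(\omega_1),\dots,b_{m-1}(\omega_1)$, and so $\hat p(\omega_1)\xi(\theta)=0$. Here $\hat p(\infty)$ is the leading coefficient vector of $\hat p$. If $\theta\in\Theta$, this places $\theta$ in $\mathcal Z(f)$. We have shown that

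$$\theta\in\Theta,\quad\omega_1\in\mathbf R\cup\{\infty\},\quad F(\omega_1,\theta)=0\quad\Longrightarrow\quad q(\theta)=0. \tag{16}$$

By (12), the minors do not change if $\xi$ is replaced by $\xi'=u_0b_0+\dots+u_{i-1}b_{i-1}$. The entries of $q\xi'$ are null, by Step 1 and the induction hypothesis. Expand $\Phi$ along this first column. Each cofactor is a polynomial in $\omega$ of degree at most $\bar\mu$. By (13), its product with $u^m\omega^\kappa$ has grade at most $m$. Hence $qu^m\omega^\kappa\Phi$ is null. Also, $u^m\omega^\kappa\Phi$ has bounded grade by (13). Multiplying these two elements and summing, we find that

$$qu^{2m}F\ \text{ is null.} \tag{17}$$

*Step 4: Reduction to finitely many frequencies.* By (16), Lemma 3 applies to $F$ with $h=2m\mu$ and a bounded $C$. Put $e_1=2mC+m$ and multiply (11) by $q^2u^{2e_1}$. The right-hand side becomes

$$(qu^{2m}F)\,(qu^{4mC}H),$$

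which is null by (13) and (17). On the left-hand side, every polynomial that is squared has bounded grade, again by (13). Lemma 4 iii) shows that $q^{e+1}u^{e_1}c$ is null. Then $(qu^{e_1}c)^{e+1}$ is null, and hence so is $qu^{e_1}c$.

If $\mu=0$, then $c$ is a nonzero constant, and (14) follows from Lemma 4 i) and ii). Assume now that $\mu\ge1$, and put $e_2=e_1+2m$. Consider the functional

$$\psi\mapsto\Lambda(q^2u^{2e_2}\psi)$$

on polynomials $\psi\in\mathbf R[\omega]$ of degree at most $2e_2\mu$. It is nonnegative on squares, and thus on nonnegative polynomials. It is therefore a positive combination of the evaluations at the points of a finite, possibly empty, set $\mathcal F\subset\mathbf R\cup\{\infty\}$. (The evaluations on the projective line generate a closed cone, which is dual to the cone of nonnegative binary forms.) Consequently, for $\psi$ of degree at most $e_2\mu$,

$$qu^{e_2}\psi\ \text{ is null}\quad\Longleftrightarrow\quad\psi\ \text{ vanishes on }\mathcal F. \tag{18}$$

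Since $qu^{e_2}c$ is null, the finite points of $\mathcal F$ are roots of $c$. Thus $\mathcal F$ has at most $2mC\mu+1\le e_1\mu$ points.

*Step 5: Exclusion of the remaining frequencies.* Suppose that $\omega_1\in\mathcal F$. Choose $\psi_1$, of degree at most $e_1\mu$, that is nonzero at $\omega_1$ and zero at the other points of $\mathcal F$. Let $\psi_0$ be the constant multiple of $(1+\omega^2)^{m\mu}$ with value $1$ at $\omega_1$. By (18), the element

$$v=qu^{e_2}\psi_1\psi_0$$

is not null.

Put $F_1(\theta)=F(\omega_1,\theta)$. Then $F-\psi_0F_1=\sum_{|\alpha|\le2\tau}\theta^\alpha\phi_\alpha(\omega)$, where each $\phi_\alpha$ has degree at most $2m\mu$ and vanishes at $\omega_1$. Therefore

$$vF_1=(qu^{2m}F)(u^{e_1}\psi_1)-\sum_\alpha\theta^\alpha\,(qu^{e_2}\psi_1\phi_\alpha).$$

The first term is null by (17), and the other terms are null by (18). By (16) and Lemma 4 iv), $vq$ is null. Hence $v^2=(vq)(u^{e_2}\psi_1\psi_0)$ is null, and so is $v$. This is a contradiction.

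Thus $\mathcal F$ is empty. By (18), $q(\omega^\kappa u)^{e_2}$ is null for $0\le\kappa\le\mu$, and Lemma 4 i) and ii) give (14). All grades used in the proof are bounded in terms of $m$, $C$, $\tau$, $\nu$, $r$ and $k$. None of the bounds involves the $\mu_i$ or the degree of $f$ in $\omega$. ∎

## IV. PROOFS OF THE MAIN RESULTS

To apply Theorem 4, we turn a solution of (6) into a functional $\Lambda$ by substituting $-jM(\theta)$ for $\omega$. The equalities in (6) will make this functional real and nonnegative on squares.

*Proof of Theorem 2:* Extend $\mathcal L$ to complex polynomial matrices by (5). Then $\mathcal L(X^*)=\overline{\mathcal L(X)}$, and $\mathcal L(g^\beta X^*X)\ge0$ whenever $\deg g^\beta+2\deg X\le2N$. Since $\mathcal L(W^TW)=0$, the Cauchy–Schwarz inequality shows that $\mathcal L$ vanishes on all products $XW$ and $W^TX$ with $\deg X\le N$.

For an $n\times n$ polynomial matrix $X$, put $\mathcal E(X)=\mathcal L(J^TXJ)$. The equalities in (6) give $\mathcal L(J^TXA+A^TXJ)=0$ for every complex $X$ of degree at most $2N-1$. Apply this to $dX$, and use the identity

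$$dA=(dM)J-M_{12}\,\mathrm{adj}(I-\Delta M_{22})\,W,$$

in which $dM$ is a polynomial matrix of degree at most $l$. We obtain

$$\mathcal E\big(d\,(XM+M^TX)\big)=0\qquad(\deg X\le N-l). \tag{19}$$

Next define

$$p(\omega,\theta)=d\cdot\det(j\omega I-M),\qquad K(\omega,\theta)=p\cdot(j\omega I-M)^{-1}.$$

These are, respectively, the determinant and the upper left $n\times n$ block of the adjugate of

$$\begin{bmatrix}j\omega I-M_{11}&-M_{12}\\-\Delta M_{21}&I-\Delta M_{22}\end{bmatrix}.$$

Only $l$ rows of this matrix depend on $\theta$, and they do so affinely. Hence $p$ and $K$ are polynomial, of degree at most $l$ in $\theta$.

Take $f=d\,p\,\bar p$ and $\tau=3l$. The polynomial $f$ is real, and its leading term in $\omega$ is $d^3\omega^{2n}$. It is nonzero because $d(0)=1$. Moreover, $\mathcal Z(f)=\Theta_{\rm w}$.

For $a\in\mathbf R[\omega,\theta]$, let $\pi(a)=a(-jM(\theta),\theta)$. The map $\pi$ is a homomorphism into a commutative algebra of rational matrices, and $\pi(f)=0$ by the Cayley–Hamilton theorem. For real $t$, let

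$$\zeta_t=\frac{f(\omega,\theta)-f(t,\theta)}{\omega-t}=\sum_{\kappa=1}^{2n}t^{\kappa-1}[\omega^{-\kappa}f]_+.$$

Expanding $R\in\mathbf R(\omega)$ at infinity shows that $\mathcal U$ is spanned by three families: the polynomials in $\theta$ of degree at most $3l$, the elements of $f\,\mathbf R[\omega]$, and the $\zeta_t$.

We claim that, for $a\in\mathcal U$, the matrix $Z=\pi(a)$ is polynomial of degree at most $3l$ and satisfies

$$\mathcal E(XZ)=\mathcal E(Z^*X)\qquad(\deg X\le N-3l). \tag{20}$$

This is clear for the first two families. For $a=\zeta_t$, with $p$ and $K$ evaluated at $\omega=t$, we have

$$Z=f(t,\theta)(tI+jM)^{-1}=j\,d\,\bar p\,K,$$

which has degree at most $3l$. Put $X'=K^*XK$. From $K(jtI-M)=pI$ we get $X'M+M^TX'=-pK^*X-\bar pXK$, and hence

$$XZ-Z^*X=-j\,d\,(X'M+M^TX').$$

Now (20) follows from (19), which proves the claim.

Applying (20) to one factor at a time gives

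$$\mathcal E(X\pi(a))=\mathcal E(\pi(a)^*X)\qquad(a\in\mathcal U^e,\ \ \deg X+3le\le N). \tag{21}$$

Let $D=D(L,3l,\nu,r,k)$ and $N\ge3l(2D+r\nu)$. Define $\Lambda(a)=\mathcal E(\pi(a))$ on $\mathcal U^{2D+r\nu}$. By (21) with $X=I$, this functional is real. It satisfies $\Lambda(f^2)=0$. For $a\in\mathcal U^D$, (21) with $X=g^\beta\pi(a)$ gives

$$\Lambda(g^\beta a^2)=\mathcal E\big(g^\beta\pi(a)^*\pi(a)\big)\ge0.$$

Theorem 4 therefore yields $\mathcal L(q^2J^TJ)=0$.

It remains to treat the last $l$ coordinates. For $J'=[0_{l,n}\ \ I_l]$ we have

$$dJ'=\mathrm{adj}(I-\Delta M_{22})\,(\Delta M_{21}J-W).$$

By the Cauchy–Schwarz inequality, $\mathcal L$ vanishes on $XW$ and on $X(qJ)$ for $\deg X\le N$. Since $I=J^TJ+J'^TJ'$, it follows that $\mathcal L(d^2q^2I)=0$ once $N\ge2l+2k$.

Thus $qd$ is null for the functional $a\mapsto\mathrm{trace}\,\mathcal Y(a)$ on $\mathbf R[\theta]$. The polynomial $q$ vanishes at the zeros of $d$ in $\Theta$. If $N$ exceeds a further bound depending only on $(L,l,\nu,r,k)$, then Lemma 4 iv), with $v=q$ and $F_1=d$, shows that $q^2$ is null. Hence $q$ is null, that is, $\mathrm{trace}\,\mathcal Y(q^2)=0$. As $\mathcal Y(q^2)\succeq0$, we conclude that $\mathcal Y(q^2)=0$.

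For $\nu\le2$, the whole argument uses only the weights with $|\beta|\le1$. ∎

*Proof of Theorem 1:* Lemma 1 shows that ii) and iii) are equivalent and imply i). Take $N_0=N_1(L,l,\nu,r,0)$. If i) holds, then $q=1$ vanishes on $\Theta_{\rm w}$. By Theorem 2, a solution of (6) would have $\mathcal Y_0=0$, which is excluded. ∎

*Proof of Theorem 3:* Choose polynomials $\phi_i$ of degree at most $k-1$ that equal $1$ at $\theta^{(i)}$ and $0$ at the other points of $\Theta_{\rm w}$. Put $X_i=\mathcal Y(\phi_i^2)\succeq0$. For $|\alpha|\le2k$, the polynomial

$$q=\theta^\alpha-\sum_i(\theta^{(i)})^\alpha\phi_i^2$$

has degree at most $2k$ and vanishes on $\Theta_{\rm w}$. Theorem 2 gives $\mathcal Y(q^2)=0$. Positive semidefiniteness of the moment matrix then gives $\mathcal Y(q)=0$, which is (7). The $X_i$ are not all zero because $\mathcal Y_0\ne0$.

For each $i$, the proof of Lemma 1 constructs a solution with $X_i\ne0$. The linear function $\mathrm{trace}(X_i)$ is nonnegative on the feasible set, so it is positive on the relative interior. This proves i).

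The existence of the $\phi_i$ shows that the vectors $((\theta^{(i)})^\alpha)_{|\alpha|\le k-1}$ are linearly independent. By (7), both ranks in ii) equal $\sum_i\mathrm{rank}(X_i)$.

For iii), combining (7) with $\mathcal L(W^TW)=0$ gives $W(\theta^{(1)})X_1=0$. If $d(\theta^{(1)})\ne0$, then $J$ is injective on the kernel of $W(\theta^{(1)})$. Hence $\mathrm{rank}(JX_1J^T)=\mathrm{rank}(X_1)=\mathrm{rank}(\mathcal H_1)$. ∎

## V. LIMITS OF FINITE EXACTNESS

### A. Three Parameters Require Products

Consider the interval matrix

$$M(\theta)=\begin{bmatrix}-1-\theta_1&-1-\theta_3\\1&-1-\theta_2\end{bmatrix},\qquad\theta\in[-\delta,\delta]^3. \tag{22}$$

For $\delta<1$, its trace is negative and its determinant $(1+\theta_1)(1+\theta_2)+1+\theta_3$ is positive. The determinant vanishes at $(-1,-1,-1)$. The stability margin is therefore exactly $1$. By Theorem 1, one level with products certifies every $\delta<1$.

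*Theorem 5:* Let $g_i=\delta^2-\theta_i^2$. For every $N$ there is $\delta_N<1$ such that the product-free versions of (4) and (8) for (22) are infeasible whenever $\delta_N<\delta<1$.

*Proof:* By the congruence in Section II-C, it suffices to treat (8) at every level. Suppose that it is feasible at one level for a sequence $\delta\to1$.

Substitute $\theta=(x-1,\ y-1,\ -xy-1)$. The vector $v=[y\ \ 1]^T$ then satisfies $Mv=0$. Multiplying (8) by $v^T$ and $v$ gives

$$\sigma_0+\sum_{i=1}^3(\delta^2-\theta_i^2)\sigma_i=0.$$

Here the $\sigma_i$ are sums of squares in $\mathbf R[x,y]$ of degree at most $4N+2$, and $\sigma_0\ne0$. Normalize $(\sigma_0,\dots,\sigma_3)$ and pass to a convergent subsequence. The cone of sums of squares of bounded degree is closed, so we obtain

$$\sigma_0+x(2-x)\sigma_1+y(2-y)\sigma_2-xy(2+xy)\sigma_3=0$$

with sums of squares $\sigma_i$ that are not all zero.

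The lexicographically smallest monomial of a nonzero sum of squares has even exponents. The smallest monomials of the nonzero terms above therefore have pairwise different parities. The least of them cannot cancel, which is a contradiction. ∎

The same proof works with further parameters that do not enter $M$. Setting them to zero in (8) turns their weights into the positive constant $\delta^2$. Thus, on the box, the product-free hierarchy has an exact level for every $l$ if and only if $L\le2$.

### B. Dependence on the Uncertainty Structure

Call a symmetric polynomial matrix $P$ a *multiplier* if $\mathrm{He}\{PM\}\prec0$ on $\Theta$. Every solution of (4) gives one. The next result shows that neither $l$ nor $\nu$ can be removed from $N_0$, even if no SOS certificate is required.

*Theorem 6:*

i) For each $l$ there is an LFT with $n=2$, $L=1$ and channel size $l$ that is Hurwitz on $[-1,1]$ and has no multiplier of degree less than $l$.

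ii) Let $M(\theta)$ be the companion matrix of $s^4+2\theta_1s^2+\theta_2$, so that $n=4$ and $L=l=2$. For each $k$ there is a compact convex polygon on which $M$ has no imaginary eigenvalue and no multiplier of degree at most $k$.

*Proof:* For i), let $a=(2+\theta)^l$ and $M_\eta=\begin{bmatrix}0&1\\-a&-\eta\end{bmatrix}$ with $\eta>0$. Suppose that multipliers of degree less than $l$ exist along a sequence $\eta\to0$. After normalization, a subsequence converges to a nonzero $P$ of degree less than $l$ with

$$\mathrm{He}\{PM_0\}=\begin{bmatrix}-2aP_{12}&P_{11}-aP_{22}\\P_{11}-aP_{22}&2P_{12}\end{bmatrix}\preceq0\quad\text{on }[-1,1].$$

This forces $P_{12}=0$ and $P_{11}=aP_{22}$. Hence $\deg P\ge l$, a contradiction.

For ii), the matrix $M$ has no imaginary eigenvalue exactly on the open convex set

$$\mathcal C=\{\theta:\ \theta_2>\max(\theta_1,0)^2\}.$$

Exhaust $\mathcal C$ by an increasing sequence of compact convex polygons, and suppose that each has a multiplier of degree at most $k$. The matrices $-\mathrm{He}\{PM\}$ lie in a fixed finite-dimensional space. Normalizing them and taking a limit gives a nonzero polynomial matrix $Q=-\mathrm{He}\{PM\}$ with $Q\succeq0$ on $\mathcal C$.

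Put $y=\theta_2-\theta_1^2$. Write each principal minor of $Q$ that is not identically zero as $y^e(\phi(\theta_1)+O(y))$ with $\phi\ne0$. All points with $y>0$ lie in $\mathcal C$, so $\phi\ge0$. For $\theta_1<0$, small $y$ of either sign gives a point of $\mathcal C$, so $e$ is even.

Choose $\theta_1>0$ at which none of these polynomials $\phi$ vanishes. Then $Q\succeq0$ on a whole neighborhood of $(\theta_1,\theta_1^2)$. On the part of a small such neighborhood where $y<0$, the matrix $M$ has four distinct imaginary eigenvalues. Each eigenvector $v$ satisfies $v^*Qv=0$, and hence $Qv=0$. Thus $Q$ vanishes on an open set, a contradiction. ∎

Statement ii) has no counterpart for robust stability. For an affine family of Hurwitz matrices, Cramer's rule applied to the Lyapunov equation gives a multiplier whose degree is bounded in terms of $n$, on any parameter set.

### C. Comparison With the Bounded Real Lemma

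Corollary 1 depends on the Hamiltonian formulation adopted in [9]. To see this, consider

$$\dot x=-ax+av,\qquad e=x,\qquad a=2+\theta,\quad|\theta|\le1.$$

Its $H_\infty$ norm is $1$ for every $\theta$. The bounded real inequality for a Lyapunov function $X(\theta)x^2$ is $-2aX+1+a^2X^2/\gamma^2<0$, or equivalently

$$(aX/\gamma-\gamma)^2<\gamma^2-1.$$

As $\gamma\downarrow1$, any solutions converge uniformly to $1/(2+\theta)$. They cannot be polynomials of bounded degree. Hence each fixed degree fails for some $\gamma>1$, whereas Corollary 1 certifies all $\gamma>1$ at one level.

## VI. CONCLUSION

For LFT uncertainty on an explicitly bounded semialgebraic set, the polynomial multiplier hierarchy with products of the constraints becomes lossless at a level fixed by the uncertainty structure alone. When the worst case parameters are finite in number, every dual solution satisfies a rank condition at a level that depends in addition only on that number. Products can be omitted for two constraints but not, in general, for three.

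The size of $N_0$ is governed by the constant in Lemma 3, which comes from quantifier elimination and the Positivstellensatz. The best value of $N_0$ is not determined here, even for two non-repeated parameters.

## APPENDIX

*Proof of Lemma 1:* If both problems were feasible, applying $\mathcal L$ to (4) would give $-\varepsilon\,\mathrm{trace}(\mathcal Y_0)\ge0$, which is impossible.

Let $\mathcal T$ be the cone of all right-hand sides of (4). It spans the symmetric polynomial matrices of degree at most $2N$, so it has interior points. Let $\mathcal V$ be the subspace of all $\eta W^TW-\mathrm{He}\{J^TPA\}$ with $\eta\in\mathbf R$ and $P$ symmetric of degree at most $2N-1$.

Suppose that $\mathcal V$ meets the interior of $\mathcal T$. Adding a multiple of $W^TW\in\mathcal T$ and rescaling, we may take $\eta=1$. Then (4) is feasible.

Otherwise, some nonzero functional vanishes on $\mathcal V$ and is nonnegative on $\mathcal T$. Its coefficients $\mathcal Y_\alpha$ satisfy the constraints in (6). Explicit boundedness gives

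$$\sum_i\mathcal Y(\theta_i^2\theta^{2\alpha})\preceq\rho\,\mathcal Y(\theta^{2\alpha})\qquad(|\alpha|\le N-1).$$

If $\mathcal Y_0$ were zero, all diagonal blocks of the moment matrix would vanish by induction, and so would the functional. Hence (6) is feasible.

Finally, let $\theta_{\rm w}\in\Theta_{\rm w}$. There is a nonzero $v\in\mathbf C^{n+l}$ with $W(\theta_{\rm w})v=0$ such that either $Jv=0$ or $Av=j\omega Jv$ for a real $\omega$. Then $\mathcal Y_\alpha=\theta_{\rm w}^\alpha\,\mathrm{Re}(vv^*)$ solves (6). These arguments apply equally to the product-free versions. ∎

*Proof of Lemma 2:* Consider tuples of nonnegative polynomials with $\deg\sigma_0\le2(m+1)h$ and $\deg\sigma_i\le2mh$ for $i\ge1$, normalized by $\sum_i\int_0^1\sigma_i\,d\omega=1$. They form a compact convex set. Suppose that $\sigma_0+\sum\sigma_i\psi_i$ is nonzero for all of them. Then some linear functional $\Gamma$ is positive on all these sums.

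In particular, $\Gamma$ is positive on nonzero squares of degree at most $2(m+1)h$. Assign the next moment arbitrarily. Gaussian quadrature then represents $\Gamma$ by positive weights at $(m+1)h+1$ distinct real nodes.

Suppose that some $\psi_i$ is positive at no more than $mh$ nodes. A nonzero polynomial $a$ of degree at most $mh$ vanishing at those nodes gives $\Gamma(\psi_ia^2)\le0$, which is impossible. Hence each $\psi_i$ fails to be positive at no more than $h$ nodes. There are more than $mh$ nodes, so all $\psi_i$ are positive at one of them. This contradicts the hypothesis. ∎

*Proof of Lemma 3:* We use the Tarski–Seidenberg theorem and the following form of the Positivstellensatz [4, Th. 4.4.2]. If a finite polynomial system $g_i\ge0$, $h_i=0$, $a\ne0$ has no real solution, then there are $e\ge1$ and sums of squares $\sigma_\beta$ such that $a^{2e}+\sum_\beta\sigma_\beta g^\beta$ lies in the ideal generated by the $h_i$.

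Let $y$ be a vector of indeterminates standing for all coefficients of $g_1,\dots,g_\nu$, $q$ and $F$ as polynomials of degree at most $r'$ in $\theta$. Write $g_i^y$, $q^y$ and $F^y$ for the polynomials with these coefficients. Call a real vector $y$ *good* if $q^y$ vanishes on

$$\{\theta\in\mathbf R^L:\ g_i^y(\theta)\ge0\ \ (i=1,\dots,\nu),\ \ F^y(\theta)=0\}.$$

By the Tarski–Seidenberg theorem, there is a finite family of polynomials $\phi_i(y)$ whose signs determine whether $y$ is good. This family depends only on $(L,\nu,r')$. The data of the lemma define a polynomial curve $y(\omega)$ of degree at most $h$, and $y(\omega)$ is good for every real $\omega$.

Let $\mathcal I$ be the set of indices $i$ for which $\phi_i(y(\omega))$ is not identically zero. Let $\mathcal S$ be the set of sign vectors $s\in\{\pm1\}^{\mathcal I}$ that $(\phi_i(y(\omega)))_{i\in\mathcal I}$ attains at no real $\omega$. For each $s\in\mathcal S$, apply Lemma 2 to the polynomials $s_i\phi_i(y(\omega))$, and write each nonnegative polynomial as a sum of two squares. This gives polynomials $a_{si}(\omega)$ and $b_{si}(\omega)$, not all zero for that $s$, such that

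$$a_{s0}^2+b_{s0}^2+\sum_{i\in\mathcal I}(a_{si}^2+b_{si}^2)\,s_i\phi_i(y)=0 \tag{23}$$

along the curve. Their degrees are at most $C'h$, where $C'$ depends only on $(L,\nu,r')$.

Now regard $y$, $\theta$ and all $a_{si},b_{si}$ as independent real unknowns, and put

$$c_0=\prod_{i\in\mathcal I}\phi_i(y)\cdot\prod_{s\in\mathcal S}\ \sum_{i\in\mathcal I\cup\{0\}}(a_{si}^2+b_{si}^2).$$

Consider the system consisting of the equations (23) for $s\in\mathcal S$, together with

$$\phi_i(y)=0\ \ (i\notin\mathcal I),\qquad F^y(\theta)=0,\qquad g_i^y(\theta)\ge0\ \ (i=1,\dots,\nu),\qquad c_0\,q^y(\theta)\ne0.$$

This system has no real solution. Indeed, at a solution all $\phi_i(y)$ with $i\in\mathcal I$ are nonzero. Their sign vector is not in $\mathcal S$, since otherwise the left-hand side of the corresponding equation (23) would be positive. Thus all the $\phi_i$ have the same signs at $y$ as at some real point of the curve. So $y$ is good, which contradicts $q^y(\theta)\ne0$.

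The Positivstellensatz gives an identity for this system. The system is determined by the pair $(\mathcal I,\mathcal S)$, and for given $(L,\nu,r')$ there are finitely many such pairs. Fix one identity for each pair whose system has no real solution. Their exponents and degrees are then bounded in terms of $(L,\nu,r')$.

Substitute $y(\omega)$, $a_{si}(\omega)$ and $b_{si}(\omega)$ into the identity. All generators of the ideal other than $F$ vanish identically, and $c_0$ becomes a nonzero polynomial in $\omega$. We obtain (11) with $c=c_0^e$. The substitution does not increase the degrees in $\theta$, and it produces degrees in $\omega$ of at most a constant times $h$. ∎
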